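\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{\sc Nearly Everything Can Be Said: Strategic Conversation in Large
2-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biased players talk privately to their neighbours for several rounds and then
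play a quadratic coordination game. The state is the sum of their $n$
independent signals in $[0,1]$. Signal variances are bounded below, each
player's total weight on coordination is bounded above and below, and the biases
lie in an interval of length $\Delta$, where $1\le\Delta\le c\sqrt n$ for a small
constant $c$. We prove that every 2-connected network has a perfect Bayesian
equilibrium in which all but $O(\Delta)$ signals become common knowledge exactly.
No mediator, transfer or verifiable evidence is needed. For uniform signals and
worst-case biases, the least residual variance on a $d$-regular 2-connected
network is of order $\min\{d,\Delta\}$, and a mediator cannot improve this order.
By contrast, it is of order $n$ after one round on any network. It is at least of
order $\Delta\sqrt{n/\log n}$ after any number of rounds on a line, and also on a
star once $\Delta$ exceeds a constant.
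\end{abstract}

\section{Introduction}

Suppose that the regional managers of a large firm must each choose a production
plan. Every manager observes demand in her own region, cares about total demand,
and wants her plan to fit those of the managers she deals with. Some favour
expansion and others caution, so each has a reason to shade both what she reports
and what she passes on. How much of their collective knowledge can they come to
share, if all they can do is talk to their contacts?

Existing work suggests that the answer is very little. In Crawford and Sobel
(1982), any bias makes communication coarse and a large bias silences it. In the
many-player models of Hagenbach and Koessler (2010) and Galeotti, Ghiglino, and
Squintani (2013), a player is truthful only if her bias is close to a suitable
average of those of her audience. Bhowmik, Ghosh, Kundu, and Saha (2026), whose
model we use, let one network determine both who talks and who coordinates. They
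obtain the continuation actions on every network, and study partitions on the
complete network and the three-player star. On the star, a leaf wishes to distort
her report even when all biases agree. In a Gaussian model without biases, Pin
(2026) shows that full revelation on every link requires a disjoint union of
cliques. These results concern one round of messages.

We show that, with more rounds, neither close preferences nor many links are
needed in a large network. It is enough that the network be \emph{2-connected},
meaning that it stays connected when any one player is removed. Assume that
signal variances are bounded below and that each player's total weight on
coordination is bounded above and below. Let the biases lie in an interval of
length $\Delta$, with $1\le\Delta\le c\sqrt n$. Our main result,
Theorem~\ref{thm:main}, gives a perfect Bayesian equilibrium in which all but
$O(\Delta)$ of the $n$ signals become common knowledge. These signals are
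revealed exactly, although the conflict of interest may be far larger than the
range of any one of them. The number of exceptions does not grow with $n$.

The players pay for the truth with information. Once reports have been made, a
few of them are drawn at random to form a reserve, and the rest are published. A
player who slants her report towards her bias raises her chance of being denied
the reserve. Because the reserve is drawn after the reports, the same threat
disciplines those whose signals end up in it. Six of the players administer the
scheme, and 2-connectivity ensures that anyone who interferes with it can only
destroy information.

We then determine the limits of conversation, taking uniform signals and
worst-case biases. On a $d$-regular 2-connected network, the least residual
variance of the worst-informed player is of order $\min\{d,\Delta\}$
(Corollary~\ref{cor:sharp}). After a single round it is of order $n$ on every
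network. After any number of rounds it is at least of order
$\Delta\sqrt{n/\log n}$ on a line and, when $\Delta$ exceeds a constant, on a
star (Theorem~\ref{thm:lower}). The advantage of the complete network over the
star thus survives long conversation, but a circle has the same advantage. For
fixed $\Delta$, the one link that closes a line into a circle turns an unbounded
loss into a bounded one.

Several ingredients are borrowed. That a mediator can use information in place of
transfers is known from Goltsman and Pavlov (2014) and Dai and Merotto (2026),
who ask when some informative communication is possible in games with private
values. Exclusion from our reserve acts like the burned money of Austen-Smith and
Banks (2000). Forges (1990), Gerardi (2004), and Kuwahara (2026) replace a
mediator by talk in finite games where all players can address each other.
Laclau, Renou, and Venel (2024) do so for one sender and one receiver joined by
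two disjoint paths, and they too entrust the report to two intermediaries.
Two-connectivity also governs reliable transmission in Wolitzky (2015) and
Solodkin and Oshman (2021). We use the private summation of Chaum (1988), a
continuous version of the code of Cramer \textit{et al.} (2008), and jointly
controlled lotteries (Aumann and Maschler, 1995). To our knowledge, the random
reserve, the aggregation theorem, and the lower bounds are new.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:centrality}
describes the effect of uninformed players on actions.
Section~\ref{sec:equilibrium} states the main theorem and solves the incentive
problem with a mediator. Section~\ref{sec:messages} removes the mediator.
Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conclusion}
concludes. The line and the star are treated in the Appendix.

\section{The Model}\label{sec:model}

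The players $N=\{1,\dots,n\}$, $n\ge3$, are the nodes of a connected undirected
graph $g$ of diameter $D$. Player $i$ has neighbours $N_i$ and degree
$n_i=|N_i|$. The average and largest degrees are $\bar n$ and $n_{\max}$. Player
$i$ privately observes a signal $k_i\in[0,1]$ with a continuous, strictly
increasing distribution function $F_i$. Signals are independent, and the state is
$\theta=\sum_ik_i$. We work with the centred signal $t_i=k_i-\E k_i$, which has
variance $v_i$ and ranges over an interval $I_i$ of length one containing $0$.

\subsection{Communication Game}

There are $T<\infty$ rounds. In each round the players simultaneously send one
costless message in $[0,1]$ to each neighbour. A message is seen only by its
sender and its receiver. Players may randomise privately and have perfect recall.
By a Borel isomorphism, one message can carry any finite list of real numbers.
The baseline game of Bhowmik \textit{et al.} (2026) has $T=1$ and pure
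strategies.

\subsection{Coordination Game}

After round $T$ the players simultaneously choose actions $a_i\in\mathbb R$.
Player $i$ minimises the expectation of
\[
L_i=(a_i-\theta-b_i)^2+\sigma_i\sum_{j\in N_i}(a_i-a_j)^2 .
\]
The network, the biases $b_i\in\mathbb R$ and the weights $\sigma_i>0$ are common
knowledge. Write $s_i=\sigma_in_i$ for the total weight on coordination.

\begin{assumption}\label{ass}
There are $S\ge1$, $v>0$ and $\Delta\ge1$ such that $1/S\le s_i\le S$,
$v_i\ge v$ and $|b_i-b_j|\le\Delta$ for all $i,j$.
\end{assumption}

This covers $\sigma_i=1$ on networks of bounded degree, and $\sigma_i=s/n_i$ on
all networks. It does not cover $\sigma_i=1$ with unbounded degrees. The letters
$c$ and $C$ denote positive constants that depend only on $S$ and $v$ and may
change from line to line.

\section{Centrality with Uninformed Players}\label{sec:centrality}

Under complete information player $i$ chooses $\theta+B_i$, where
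\[
(1+s_i)B_i=b_i+\sigma_i\sum_{j\in N_i}B_j .
\]
Each $B_i$ is a convex combination of the biases, with the centrality weights of
Bhowmik \textit{et al.} (2026, Lemma 3.2). Put $\delta_{ij}=B_i-B_j$ and
$\beta_i=b_i-B_i$, so that $\beta_i=\sigma_i\sum_{j\in N_i}\delta_{ij}$. Both are
at most $\Delta$ in absolute value. In terms of the \emph{errors}
$e_j=a_j-\theta-B_j$, expanding the squares gives
\begin{equation}\label{eq:loss}
L_i=L_i^*+Q_i(e)-2\sigma_i\sum_{j\in N_i}\delta_{ij}e_j,
\qquad
Q_i(e):=e_i^2+\sigma_i\sum_{j\in N_i}(e_i-e_j)^2,
\end{equation}
where the constant $L_i^*$ is the loss under complete information.

Suppose that a signal is hidden from a set $X$ of players and known to the rest.
The responses to it are given by the vector $w(X)$ that solves
\begin{equation}\label{eq:w}
w_j=0\quad(j\in X),\qquad
(1+s_j)w_j=1+\sigma_j\sum_{l\in N_j}w_l\quad(j\notin X).
\end{equation}
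These equations define a contraction of $[0,1]^N$, so $w(X)$ is unique and lies
in that cube. Let $\ell_i(X)=Q_i(\mathbf1-w(X))$ be the resulting loss of player
$i$ per unit of variance.

\begin{lemma}\label{lem:exclusion}
If $i\in X$, then $\ell_i(X)\ge1$. If Assumption~\ref{ass} holds and $X$ is a
random subset of $N\setminus\{i\}$ with $\Pr(j\in X)\le\rho$ for every $j$, then
$\E\ell_i(X)\le2S^2\rho$.
\end{lemma}

\begin{proof}
Let $u=\mathbf1-w(X)$. If $i\in X$, then $\ell_i(X)\ge u_i^2=1$. For $j\notin X$
we have $(1+s_j)u_j=\sigma_j\sum_{l\in N_j}u_l$. Hence $m=\max_j\E u_j$ satisfies
$m\le\rho+\frac S{1+S}m$, so $m\le2S\rho$. When $i\notin X$, the same equation
says that $u_i$ minimises $Q_i(\cdot,u_{-i})$. Replacing $u_i$ by $0$ gives
$\ell_i(X)\le\sigma_i\sum_{j\in N_i}u_j^2\le\sigma_i\sum_{j\in N_i}u_j$, whose
expectation is at most $Sm$.
\end{proof}

\section{Equilibrium}\label{sec:equilibrium}

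We extend the solution concept of Bhowmik \textit{et al.} (2026) to several
rounds and private randomisation. Expected losses are required to be finite.

\begin{definition}
A \emph{perfect Bayesian equilibrium} consists of strategies and beliefs with the
following properties.
\begin{enumerate}
\item[(i)] At each of her private histories, a player's continuation strategy
minimises her expected loss, given her belief and the others' strategies.
\item[(ii)] Her belief is the conditional distribution induced by the prior, her
own past moves and the others' strategies, wherever these determine it. Elsewhere
it is consistent with what she has observed.
\end{enumerate}
\end{definition}

Let $\E_i$ denote expectation given what $i$ knows when she acts. Her unique
optimal action satisfies
\begin{equation}\label{eq:foc}
(1+s_i)a_i=\E_i\Big[\theta+b_i+\sigma_i\sum_{j\in N_i}a_j\Big].
\end{equation}
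We measure the information lost in an equilibrium by the \emph{residual variance}
\[
V=\max_{j\in N}\E(\theta-\E_j\theta)^2 .
\]
Without communication $V$ is of order $n$, and the equilibrium actions are
$a_j^0=\E\theta+B_j+t_j/(1+s_j)$.

\begin{theorem}\label{thm:main}
Let $g$ be 2-connected and let Assumption~\ref{ass} hold. Put
$K=\lceil48S^3\Delta/v\rceil$, and suppose that $n\ge10^4S^2K^2/v$. Then the game
with $T=2D+2$ rounds has a perfect Bayesian equilibrium in which, almost surely,
\begin{enumerate}
\item[\emph{(i)}] all but at most $3K$ signals become common knowledge;
\item[\emph{(ii)}] each player learns all but at most $K$ signals.
\end{enumerate}
In this equilibrium $V\le K/4$.
\end{theorem}

The condition on $n$ holds whenever $\Delta\le c\sqrt n$. The constants are large
and have not been optimised. The proof occupies the rest of this section and
Section~\ref{sec:messages}.

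\subsection{Information as a Means of Payment}\label{sec:mediator}

Suppose for now that a mediator is available. Divide the players into three
groups, each of size at least $\lfloor n/3\rfloor\ge2K$. Every player $i$
privately reports some $r_i\in I_i$. Independently for each group $G$, the
mediator proceeds as follows.
\begin{enumerate}
\item He draws the \emph{reserve} $R_G$ uniformly among the $K$-element subsets
of $G$.
\item He places each $i\in G\setminus R_G$ in the \emph{excluded set} $X_G$
independently, with a probability $p_i(r_i)$ to be specified.
\item He sends each $j\in N$ a \emph{bulletin}. It lists $R_G$, $X_G$ and the
reports of $G\setminus R_G$. Unless $j\in X_G$, it also lists the reports of
$R_G$.
\end{enumerate}
Let $\gamma_{jl}=w_j(X_G)$ if $l\in R_G$, and $\gamma_{jl}=1$ if $l$ is in no
reserve. Player $j$ can compute from her three bulletins the action
\begin{equation}\label{eq:action}
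a_j=\E\theta+B_j+\sum_{l\in N}\gamma_{jl}r_l .
\end{equation}

\begin{proposition}\label{prop:mediator}
Under the hypotheses of Theorem~\ref{thm:main}, there are functions
$p_i:I_i\to[0,1]$ with the following property. If the other players report
truthfully and follow \eqref{eq:action}, then it is optimal for every type of
player $i$ to do so. Moreover, if she makes any report and then acts optimally,
$|e_j|\le4K$ for all $j\in N$.
\end{proposition}

\begin{proof}
Put $\rho=1/(4S^2)$. We shall choose the functions so that $\E p_l(t_l)=\rho$ for
every $l$. Fix a player $i$ in group $G$, with centred signal $t$ and report $r$.
Sums over $j$ run over $N_i$.

\step{Continuation actions.}
Given the reserves, the excluded sets do not depend on the reserved reports.
Conditional on all these sets and on the published reports, the reserved signals
of players other than $i$ therefore keep their independent priors. Equations
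\eqref{eq:w} and \eqref{eq:foc} then give the best response
\[
a_i=\E\theta+B_i+\sum_{l\ne i}\gamma_{il}t_l+y,
\qquad
y=\frac{t+\sigma_i\sum_j\gamma_{ji}r}{1+s_i}.
\]
Members of a reserve are never excluded from it, so $y=\gamma_{ii}t$ when $r=t$.
Thus \eqref{eq:action} is optimal after a truthful report. After any report, the
error vector is
\[
e=\varepsilon-\sum_{G'}\big(\mathbf1-w(X_{G'})\big)
\sum_{l\in R_{G'}\setminus\{i\}}t_l,
\]
where $\varepsilon_i=y-t$ and $\varepsilon_l=\gamma_{li}r-t$ for $l\ne i$. Both
$y$ and $\gamma_{li}r$ lie in $I_i$. Every error is therefore at most
$1+3K\le4K$ in absolute value.

\step{Expected loss.}
By \eqref{eq:loss}, her expected loss given the reserves and excluded sets is
\begin{equation}\label{eq:split}
L_i^*+\Big[Q_i(\varepsilon)-2\sigma_i\sum_j\delta_{ij}\varepsilon_j\Big]
+\sum_{G'}\ell_i(X_{G'})\sum_{l\in R_{G'}\setminus\{i\}}v_l .
\end{equation}
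Let $X'=X_G\setminus\{i\}$. Given $R_G$, this set contains each member of
$G\setminus(R_G\cup\{i\})$ independently with probability $\rho$. Also
$\gamma_{ji}=w_j(X')$ if $i\in R_G$, and $\gamma_{ji}=1$ otherwise. Hence the
joint law of $R_G$, $X'$ and $(\gamma_{ji})_j$ depends neither on $r$ nor on the
choice of the functions $p_l$.

Write $\Sigma_1=\sigma_i\sum_j\gamma_{ji}$ and
$\Sigma_2=\sigma_i\sum_j\gamma_{ji}^2$. Then
\[
Q_i(\varepsilon)=t^2+\Sigma_2r^2-\frac{(t+\Sigma_1r)^2}{1+s_i}.
\]
Up to terms that do not depend on $r$, the expectation of \eqref{eq:split} is
\begin{equation}\label{eq:interim}
A(r-t)^2+\phi_i(r)+\pi_ip_i(r),\qquad\phi_i(r)=(A'-A)r^2-2A''r,
\end{equation}
where
\[
A=\frac{\E\Sigma_1}{1+s_i},\qquad
A'=\E\Big[\Sigma_2-\frac{\Sigma_1^2}{1+s_i}\Big],\qquad
A''=\E\Big[\sigma_i\sum_j\delta_{ij}\gamma_{ji}\Big],
\]
\[
\pi_i=\E\Big[\mathbf1_{\{i\notin R_G\}}
\big(\ell_i(X'\cup\{i\})-\ell_i(X')\big)\sum_{l\in R_G}v_l\Big].
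\]
None of these four numbers depends on the choice of the $p_l$.

\step{Exclusion probabilities.}
We have $A\in[0,1]$ and $|A''|\le S\Delta$, and $A'\in[0,S]$ because
$\Sigma_1^2\le s_i\Sigma_2$. So $\phi_i$ varies by at most
$S+2S\Delta\le3S\Delta$ on $I_i$. Since $\Pr(i\notin R_G)\ge1/2$,
Lemma~\ref{lem:exclusion}, applied conditionally on $R_G$, gives $\pi_i\ge Kv/4$.
Define
\[
p_i(r)=\rho-\frac{\phi_i(r)-\E\phi_i(t_i)}{\pi_i}.
\]
Then $\E p_i(t_i)=\rho$, as required, and $|p_i-\rho|\le12S\Delta/(Kv)\le\rho$.
Thus $p_i$ takes values in $[0,1]$. Expression \eqref{eq:interim} becomes
$A(r-t)^2$ plus a constant, and $r=t$ minimises it.
\end{proof}

\begin{remark}
A report is either placed in the reserve or used to decide an exclusion, but
never both. This is why exclusions reveal nothing about the reserve, and why the
$n$ incentive constraints can be solved one at a time.
\end{remark}

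\section{Construction of Equilibrium Message Strategies}\label{sec:messages}

Throughout this section $g$ is 2-connected. Where no message is prescribed,
players send uniform noise, which is ignored.

\subsection{Exchanges}

Let $\T=\mathbb R/\mathbb Z$. Suppose that each player $j$ is assigned a finite
power $\Gamma_j$ of $\T$, and that each $i\ne j$ holds an \emph{input}
$x_{ij}\in\Gamma_j$. An \emph{exchange} takes $D+1$ rounds and delivers to each
$j$ the \emph{packet} $\sum_{i\ne j}x_{ij}$. It runs the following version of
Chaum's (1988) procedure for all recipients $j$ in parallel, with independent
randomisation.

In round $1$, every player $i$ sends each neighbour $l$ an independent uniform
\emph{pad} $u_{il}\in\Gamma_j$. She then computes
\[
y_i=x_{ij}+\sum_{l\in N_i}(u_{il}-u_{li}),
\]
with $x_{jj}=0$. Fix a shortest-path tree rooted at $j$. A player $i$ at distance
$m\ge1$ from $j$ adds $y_i$ to what her children have sent, and sends the total
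to her parent in round $D+2-m$. Finally $j$ adds $y_j$ to what her children have
sent. The pads cancel, leaving the packet.

\begin{lemma}\label{lem:exchange}
Suppose that all players except $d$ follow an exchange. However $d$ behaves, the
following hold.
\begin{enumerate}
\item[\emph{(i)}] The messages she receives before the last round are independent
of everything determined before the exchange, including the others' inputs.
\item[\emph{(ii)}] Each $j\ne d$ obtains $x'_j+\sum_{i\ne j,d}x_{ij}$, where
$x'_j$ is determined by the messages that $d$ sends and those she receives before
the last round.
\item[\emph{(iii)}] About the variables determined before the exchange, she
learns $\sum_{i\ne d}x_{id}$ and nothing more.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a recipient $j$. The pads that $d$ receives are fresh uniform variables.
Condition on them, on the pads she sends, and on everything determined before the
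exchange. Consider the map that takes the remaining pads to their contributions
to $(y_i)_{i\ne d}$. Because $g-d$ is connected, it is a homomorphism onto the
group of vectors with sum zero. Hence $(y_i)_{i\ne d}$ is uniform subject to
\begin{equation}\label{eq:total}
\sum_{i\ne d}y_i=\sum_{i\ne d}x_{ij}+\sum_{l\in N_d}(u_{ld}-u_{dl}).
\end{equation}
If $j\ne d$, the children of $d$ send her sums of the $y_i$ over disjoint
nonempty sets that omit $j$. These sums are independent and uniform, and they
arrive before the last round. If $j=d$, her children write in the last round, and
their messages are uniform subject to having the total \eqref{eq:total}. This
proves (i) and (iii). Statement (ii) holds with $x'_j$ equal to
$\sum_{l\in N_d}(u_{ld}-u_{dl})$, plus what $d$ sends to her parent, minus what
her children sent.
\end{proof}

For a unilateral deviator, an exchange therefore amounts to choosing inputs
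$x'_j$ and afterwards observing her own packet. By (i), this is also true from
any point within the exchange, except that some of her inputs may already be
fixed. We analyse all deviations in this form.

\subsection{Communication with Non-Neighbours}

As Pin (2026) observes, a player is indifferent about what she tells those with
whom she does not coordinate. An exchange lets her reach them without a direct
link. The next result needs no restriction on biases, weights or variances.

\begin{proposition}\label{prop:strangers}
On a 2-connected network, the game with $T=D+1$ rounds has a perfect Bayesian
equilibrium in which each player learns the signals of all her non-neighbours.
Thus $V=\max_j\sum_{i\in N_j}v_i\le n_{\max}/4$.
\end{proposition}

\begin{proof}
The packet of $j$ has one coordinate for each $i\notin N_j\cup\{j\}$. Player $i$
inputs $F_i(k_i)$ in that coordinate and the others input $0$. Player $j$ inverts
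each $F_i$ and plays $a_j=\E\theta+B_j+\sum_iw_j(N_i)t_i$. These actions satisfy
\eqref{eq:foc}, by \eqref{eq:w}. Every packet can occur on the equilibrium path.

Fix a player $d$ and condition on her signal, which enters no neighbour's action.
A deviation rotates coordinates of her neighbours' packets by amounts chosen
independently of the others' signals. As $F_i(k_i)$ is uniform on $\T$, neighbour
$j$ then uses, in place of $t_i$, a function $t_{ij}$ of $t_i$ that has the same
law. By \eqref{eq:foc}, the least expected loss of $d$ is
\[
\E\Big[(\theta+b_d)^2+\sigma_d\sum_{j\in N_d}a_j^2\Big]-\frac{\E Y^2}{1+s_d},
\qquad Y=\E_d\Big[\theta+b_d+\sigma_d\sum_{j\in N_d}a_j\Big].
\]
The rotations change neither the first term nor $\E Y$, while
\[
\Var Y=\sum_{i\notin N_d\cup\{d\}}
\Var\Big(t_i+\sigma_d\sum_{j\in N_d}w_j(N_i)\,t_{ij}\Big).
\]
The weights are nonnegative. By the triangle inequality in $L^2$, each term is
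largest when $t_{ij}=t_i$ for all $j$. So no deviation pays. A player who has
already deviated chooses her remaining rotations optimally. An optimum exists
because they range over a compact set and her loss is continuous in them.
\end{proof}

This equilibrium conveys nothing on a complete network, and it makes no signal
common knowledge. For Theorem~\ref{thm:main}, signals must reach precisely the
players whom their owners want to mislead.

\subsection{Communication with Everyone}

We first make alterations detectable, adapting the code of Cramer \textit{et al.}
(2008). Identify $\T$ with $[0,1)$. A \emph{seal} with content $x\in[0,1)$ is a
point of $\T^3$ of the form $(x,\,z,\,z^3+xz\bmod1)$. To seal $x$, a player draws
a fresh uniform $z$.

\begin{lemma}\label{lem:seal}
Fix $x$ and a nonzero $\alpha\in\T^3$. If $\alpha$ is added to a fresh seal with
content $x$, then almost surely the result is not a seal.
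\end{lemma}

\begin{proof}
The first two coordinates become $x'$ and $z+\tau$, where
$\tau\in\{\alpha_2,\alpha_2-1\}$, and $\tau=0$ if $\alpha_2=0$. The result is a
seal only if
\[
(z+\tau)^3+x'(z+\tau)-z^3-xz-\alpha_3\in\mathbb Z .
\]
If $\alpha_2\ne0$, the left side has degree two in $z$ for either value of
$\tau$. If $\alpha_2=0$ and $\alpha_1\ne0$, it has degree one. Otherwise it
equals $-\alpha_3\notin\mathbb Z$. In each case only finitely many $z\in[0,1)$
qualify.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the groups and the functions $p_i$ from Section~\ref{sec:mediator}. Order
the three groups cyclically, and let each be served by two \emph{clerks} chosen
from the next group. Reports and bulletins are coded injectively and measurably
as numbers in $[0,1)$. A packet consists of \emph{slots}, each a copy of $\T^3$
with a designated author. To \emph{write} in a slot, its author inputs a seal and
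all other players input $0$.

\step{Strategies.}
There are two exchanges. In the first, only clerks receive packets. Each player
$i$ writes $r_i=t_i$ to both clerks of her group, and each clerk writes a uniform
number to her fellow clerk. A first packet is \emph{valid} if every slot holds a
seal with admissible content. A clerk with a valid packet adds the two uniform
numbers modulo $1$. By a fixed measurable rule, this sum supplies the mediator's
random draws for the group she serves. She then computes all the bulletins for
that group.

In the second exchange, each clerk writes to every other player that player's
bulletin. A clerk whose first packet was invalid instead inputs independent
uniform noise in the whole of every other player's packet.

A player \emph{accepts} if all her slots hold seals with admissible contents and,
for each group, the two versions of her bulletin agree and are feasible given her
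own report. A clerk uses her own computation as one of the two versions. An
accepting player follows \eqref{eq:action}. Otherwise she \emph{rejects}, and
plays the best response to the no-communication profile $a^0$. In computing it
she uses only her own signal and, if she is a clerk with a valid first packet,
the reports in that packet. Call this action $a'_j$. For a player without a valid
first packet, $a'_j=a_j^0$.

On the equilibrium path everyone accepts, and the outcome is that of
Proposition~\ref{prop:mediator}. This gives (i) and (ii), since a player can be
excluded only from her own group's reserve. The signals she misses keep their
independent priors and have variance at most $1/4$ each, so $V\le K/4$.

\step{Beliefs after an unexplained rejection.}
Suppose a player receives a packet that she must reject and that her own moves do
not explain. She believes that another player, who is not a clerk, added uniform
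noise to the first packets of all the clerks. If she is a clerk with a valid
first packet, she believes that her packet alone was spared and that the culprit
is outside the group she serves.

Under this belief all second packets are uniform noise whatever she does, and the
other players choose $a^0$. This includes the culprit, because the action of a
spared clerk is independent of the culprit's signal and has the same mean as
under $a^0$. Her prescribed messages and action are therefore optimal.

\step{The cost of a rejection.}
Now fix a player $d$ who has seen no such packet, and let the others follow their
strategies. Put $H=\sqrt{vn/6}$. The hypothesis on $n$ gives $H\ge20(1+S)K$. Let
$\mathcal I$ be the information of $d$ after the first exchange. For any
$j\ne d$, some group is served by neither $d$ nor $j$. It has at least
$\lfloor n/3\rfloor-2\ge n/6$ members other than $d$ and $j$. Their signals are
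independent of the collection formed by $\mathcal I$, $a'_j$ and the other
signals. Whatever $d$ has done, it follows that
\begin{equation}\label{eq:far}
\E\big[(a'_j-\theta-x)^2\mid\mathcal I\big]\ge H^2
\qquad\text{for every constant }x .
\end{equation}

Call her inputs in the first exchange \emph{regular} if she inputs $0$ in the
slots of other authors, inputs seals with admissible contents in her own, and
gives the same report to both her clerks. The report need not be true.

\step{Deviations in the second exchange.}
Suppose her first inputs were regular. The draws then have the mediator's
distribution, because a clerk chooses her number before seeing her fellow's. Her
second inputs do not affect her own packet, from which she learns her bulletins.
If she is a clerk, her bulletin for the group she serves already contains all its
reports, so her office gives her no further information relevant to her action.

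By Lemma~\ref{lem:seal}, a nonzero input in another author's slot makes the
recipient reject almost surely. If she is a clerk, so does any input in her own
slot other than a seal of her fellow's bulletin. Her only effective choice is
thus a set $Z\subseteq N_d$ of neighbours who will reject.

Let $a$ be the action profile when $Z$ is empty and $d$ acts optimally. By
Proposition~\ref{prop:mediator} and $\Delta\le K$,
\begin{equation}\label{eq:near}
|a_d-a_j|\le9K\quad\text{for all }j,\qquad L_d\le81(1+S)K^2 .
\end{equation}
Put $h_j=a'_j-a_j$. If she keeps the action $a_d$, choosing $Z$ changes her loss
by $\sigma_d\sum_{j\in Z}\big(h_j^2-2h_j(a_d-a_j)\big)$. Adjusting her action
then saves
\[
\frac{\sigma_d^2}{1+s_d}\Big(\E_d\sum_{j\in Z}h_j\Big)^2
\le\frac{s_d}{1+s_d}\,\sigma_d\sum_{j\in Z}\E_dh_j^2 .
\]
Write $\|\cdot\|$ for the $L^2$ norm conditional on $\mathcal I$. Her expected
loss rises by at least
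\[
\sigma_d\sum_{j\in Z}\|h_j\|\Big(\frac{\|h_j\|}{1+S}-18K\Big).
\]
By \eqref{eq:far} and $|e_j|\le4K$, we have $\|h_j\|\ge H-4K\ge18(1+S)K$. So
$Z=\emptyset$ is optimal, whatever she reported and whatever she learned in the
first exchange.

\step{Deviations in the first exchange.}
By the previous step and Proposition~\ref{prop:mediator}, a truthful report is
optimal among regular inputs. If her inputs are not regular, then by
Lemma~\ref{lem:seal} one of two cases occurs almost surely.
\begin{enumerate}
\item[(a)] Some clerk other than $d$ has an invalid packet. That clerk rejects
and sends noise, so all players other than $d$ reject.
\item[(b)] All packets are valid, but the two clerks of her group $G$ hold
different reports from her. If $d\notin R_G$, their bulletins differ for every
recipient. She cannot repair this without breaking a seal, so all the others
reject.
\end{enumerate}
The event $d\notin R_G$ in (b) has probability at least $1/2$, and is independent
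of all signals and reports, and hence of $\theta$ and the $a'_j$. For any action
profile,
\[
L_d=\sum_{j\in N_d}\Big[\frac{(a_d-\theta-b_d)^2}{n_d}+\sigma_d(a_d-a_j)^2\Big]
\ge\frac{\sigma_d}{1+s_d}\sum_{j\in N_d}(a_j-\theta-b_d)^2 .
\]
Since $s_d\ge1/S$, inequality \eqref{eq:far} shows that her expected loss in
either case is at least $H^2/(2(1+S))\ge200(1+S)K^2$. By \eqref{eq:near}, any
regular inputs do better.

\step{Play after one's own deviation.}
At such histories a player updates by Bayes' rule where it applies, holds the
belief described above otherwise, and continues optimally. It remains to see that
an optimum exists. At the action stage it is given by \eqref{eq:foc}. In the
second exchange she has finitely many effective choices. In the first, if her
inputs can still be completed regularly, doing so is optimal, with a true report
if none is yet fixed. If they cannot, she is already in case (a) or has fixed two
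different reports. She then chooses which remaining packets to spoil and, in case
(a), any remaining report. In that case all the others reject, so her loss is
continuous in the report, which ranges over a compact interval. A measurable
optimal choice therefore exists.
\end{proof}

\begin{remark}
The equilibrium does not rely on extreme beliefs about the state. A player who
receives nonsense concludes that it is noise. Three groups are used so that a
clerk cannot predict in which direction a rejection would move a neighbour's
action.
\end{remark}

\section{Limits to Communication}\label{sec:limits}

Call the biases \emph{polarised} if each $b_i$ is $0$ or $\Delta$ and at least
half of each player's neighbours have the other bias. Every network has such a
profile, given by a cut with the largest number of links. From now on $\|\cdot\|$
is the unconditional $L^2$ norm.

\begin{theorem}\label{thm:lower}
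Let the signals be uniform, let Assumption~\ref{ass} hold, and let the biases be
polarised. Every Bayesian Nash equilibrium satisfies the following bounds.
\begin{enumerate}
\item[\emph{(i)}] On any network and for any $T$, $V\ge c\min\{\bar n,\Delta\}$.
This remains true if the players also have access to an uninformed mediator.
\item[\emph{(ii)}] On any network, if $T=1$, then $V\ge cn$.
\item[\emph{(iii)}] On the line, for any $T$, if $\Delta\le\sqrt n$, then
$V\ge c\Delta\sqrt{n/\log n}$.
\item[\emph{(iv)}] On the star, for any $T$, if $C\le\Delta\le\sqrt n$, then
$V\ge c\Delta\sqrt{n/\log n}$.
\end{enumerate}
\end{theorem}

We begin with some facts that hold for any form of communication.

\begin{lemma}\label{lem:envelope}
Under these hypotheses, with or without a mediator, we have
$|\beta_i|\ge c\Delta$, $|e_i|\le n$ and $\E e_i=0$ for all $i$. Moreover
$\Lambda:=\max_j\|e_j\|^2\le(1+S)^2V$, and
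\begin{equation}\label{eq:envelope}
\frac{\beta_i}6=\E\big[t_iQ_i(e)\big]+\E\big[(\tfrac14-t_i^2)e_i\big]
-2\sigma_i\sum_{j\in N_i}\delta_{ij}\E[t_ie_j].
\end{equation}
\end{lemma}

\begin{proof}
If $b_i=\Delta$, then $(1+s_i)\beta_i=\sigma_i\sum_{j\in N_i}(\Delta-B_j)$. Every
term is nonnegative, and $\Delta-B_j\ge\Delta/(1+S)$ when $b_j=0$. Hence
$\beta_i\ge\Delta/(2(1+S)^2)$. The case $b_i=0$ is symmetric.

By \eqref{eq:foc}, the profile $x_j=a_j-B_j$ is a fixed point of
\begin{equation}\label{eq:contraction}
x_j\mapsto\frac1{1+s_j}\E_j\Big[\theta+\sigma_j\sum_{l\in N_j}x_l\Big].
\end{equation}
This map is a contraction in the norm $\max_j\|x_j\|$. It preserves the profiles
with values in $[0,n]$ and mean $\E\theta$, so $|e_j|\le n$ and $\E e_j=0$. The
fixed-point equation can be written as
\begin{equation}\label{eq:errors}
e_j=\E_j\theta-\theta+\frac{\sigma_j}{1+s_j}\sum_{l\in N_j}\E_je_l .
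\end{equation}
Thus $\sqrt\Lambda\le\sqrt V+\frac S{1+S}\sqrt\Lambda$, which is the bound on
$\Lambda$.

Let $U(t)=\E[L_i\mid t_i=t]$ and $m(t)=\E[e_i\mid t_i=t]-\beta_i$. Type $t$ can
imitate type $r$ in all her messages and in her action. So, for $t$ and $r$ in a
set of full measure,
\[
U(t)\le U(r)+2(r-t)m(r)+(r-t)^2 .
\]
Since $m$ is bounded, $U$ has a Lipschitz version, and $U'=-2m$ almost
everywhere. Integration by parts on $[-\frac12,\frac12]$ gives
\[
\E[t_iL_i]=\tfrac12\E\big[(\tfrac14-t_i^2)U'(t_i)\big]
=\frac{\beta_i}6-\E\big[(\tfrac14-t_i^2)e_i\big].
\]
Substituting \eqref{eq:loss} on the left yields \eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Since $\E Q_i(e)\le C\Lambda$, equation \eqref{eq:envelope} gives
\[
c\Delta\le\Lambda+\sqrt\Lambda+\frac\Delta{n_i}\sum_{j\in N_i}|\E[t_ie_j]| .
\]
The $t_i$ are orthogonal, so Bessel's inequality gives
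$\sum_i(\E[t_ie_j])^2\le\Lambda$ for each $j$. By the Cauchy--Schwarz inequality,
\[
\sum_j\sum_{i\in N_j}|\E[t_ie_j]|\le\sum_j\sqrt{n_j\Lambda}
\le n\sqrt{\bar n\Lambda}.
\]
Average the first inequality over $i$ with weights $n_i/(n\bar n)$. This gives
$c\Delta\le\Lambda+\sqrt\Lambda+\Delta\sqrt{\Lambda/\bar n}$. As $\Delta\ge1$, we
obtain $\Lambda\ge c\min\{\bar n,\Delta\}$, and the bound on $V$ follows from
Lemma~\ref{lem:envelope}.

\medskip\noindent
(ii) With one round, the pairs $\omega_i=(k_i,\text{messages sent by }i)$ are
independent across players. Let $x^i$ be the fixed point of
\eqref{eq:contraction} with $t_i$ in place of $\theta$. The contraction preserves
profiles of mean-zero functions of $\omega_i$, so $x^i$ is such a profile. Put
$e^i_j=x^i_j-t_i$. By linearity and uniqueness $e=\sum_ie^i$, and the summands
are independent with mean zero. Hence \eqref{eq:envelope} holds with $e^i$ in
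place of $e$.

Let $\Lambda_i$ be the average of $\|e^i_j\|^2$ over $j\in N_i$. From
$(1+s_i)e_i^i=\sigma_i\sum_{j\in N_i}\E_ie^i_j$ we get $\|e_i^i\|^2\le\Lambda_i$.
Therefore $c\Delta\le\Lambda_i+\Delta\sqrt{\Lambda_i}$, and $\Lambda_i\ge c$. For
$j\notin N_i\cup\{i\}$ we have $x^i_j=0$, so $\|e^i_j\|^2=1/12$. Consequently
\[
n\Lambda\ge\sum_i\sum_{j\ne i}\|e_j^i\|^2\ge cn(n-1).
\]
Parts (iii) and (iv) are proved in the Appendix.
\end{proof}

Fix the network and the coordination weights. For each bias profile, take the
infimum of $V$ over all $T$ and all perfect Bayesian equilibria. Let
$V^*(g,\Delta)$ be the supremum of this number over profiles with
$\max_{i,j}|b_i-b_j|\le\Delta$. Theorem~\ref{thm:main},
Proposition~\ref{prop:strangers} and Theorem~\ref{thm:lower}(i) combine as
follows.

\begin{corollary}\label{cor:sharp}
Let the signals be uniform, let $1/S\le s_i\le S$ for all $i$, and let
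$1\le\Delta\le c\sqrt n$. On every 2-connected network,
\[
c\min\{\bar n,\Delta\}\le V^*(g,\Delta)\le C\min\{n_{\max},\Delta\}.
\]
In particular, $V^*(g,\Delta)$ is of order $\min\{d,\Delta\}$ on every
$d$-regular 2-connected network, and a mediator cannot improve this order.
\end{corollary}

\begin{remark}
Take uniform signals and $\sigma_i=1$. On a circle,
Proposition~\ref{prop:strangers} gives $V=1/6$ for all $n$ and all biases. On a
line whose biases alternate between $0$ and $1$, every equilibrium of every
finite conversation has $V\ge c\sqrt{n/\log n}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

When every player is both a sender and a receiver, each has something to lose by
lying, namely access to what the others know. Under Assumption~\ref{ass}, a
reserve whose size depends on the conflict of interest, and not on the
population, is enough to buy every other signal in a large 2-connected network.
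On the line and the star, biased players control the only routes between the
others, and with enough polarisation no finite amount of talk keeps the loss
bounded.

The results describe the best equilibria, and uninformative ones always remain.
We have not shown that the bounds for the line and the star are attained, nor
that every cut vertex causes an unbounded loss. Determining the optimal loss on
an arbitrary connected network is the natural next problem.

\section{Appendix}

\textbf{Long Conversations on the Line and the Star}

\medskip
In both cases we prove that
\begin{equation}\label{eq:goal}
c\Delta n\le V\sqrt{n\log n}+\Delta\sqrt{nV}+1 .
\end{equation}
For $n\ge C$ this implies $V\ge c\min\{n,\Delta\sqrt{n/\log n}\}$, which is the
claim because $\Delta\le\sqrt n$. Bounded $n$ is covered by
Theorem~\ref{thm:lower}(i).

Let $W$ be a sum of terms $\pm t_i$ over distinct players. Hoeffding's inequality
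gives $\Pr(|W|>2\sqrt{n\log n})\le2n^{-8}$. Hence, for any random variable
$0\le Y\le Cn^2$,
\begin{equation}\label{eq:hoeffding}
|\E[WY]|\le2\sqrt{n\log n}\;\E Y+Cn^{-5}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Number the players along the line.

\step{1. Information crossing a link.}
A player's \emph{data} are her signal and her private randomisation. Let $\Pi_u$
be the transcript on the link $\{u,u+1\}$. Let $\mathcal L_u$ be generated by
$\Pi_u$ and the data of players $1,\dots,u$, and $\mathcal R_u$ by $\Pi_u$ and
the data of players $u+1,\dots,n$. Let $\mathcal L_n=\mathcal R_0$ contain all
the data. The transcript and the data on one side determine all messages on that
side. So $\mathcal L_u$ increases and $\mathcal R_u$ decreases with $u$.

The data on the two sides are independent given $\Pi_u$. This follows by
induction on rounds, since each new message on the link is a function of the
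earlier transcript and of one side's data. Write $\theta_{\le u}$ and
$\theta_{>u}$ for the sums of the signals on the two sides. Then
\begin{align*}
\xi_u&:=\theta-\E[\theta\mid\mathcal R_u]
=\theta_{\le u}-\E[\theta_{\le u}\mid\Pi_u],\\
\zeta_u&:=\theta-\E[\theta\mid\mathcal L_u]
=\theta_{>u}-\E[\theta_{>u}\mid\Pi_u],
\end{align*}
with $\xi_0=\zeta_n=0$. The information of player $i$ includes the transcripts on
her links and is contained in $\mathcal R_{i-1}\cap\mathcal L_i$. Hence
\[
\eta_i:=\theta-\E_i\theta=\xi_{i-1}+\zeta_i .
\]
For $1\le u<n$, put $f_u=\xi_u-\xi_{u-1}$ and $f'_u=\zeta_u-\zeta_{u+1}$. The
variable $f_u$ is $\mathcal R_{u-1}$-measurable and has mean zero given
$\mathcal R_u$. Likewise $f'_u$ is $\mathcal L_{u+1}$-measurable and has mean
zero given $\mathcal L_u$. Each sequence is therefore orthogonal, and
\begin{equation}\label{eq:leaks}
\sum_u\|f_u\|^2=\|\eta_n\|^2\le V,\qquad
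\sum_u\|f'_u\|^2=\|\eta_1\|^2\le V .
\end{equation}
Since $\eta_{u+1}-\eta_u=f_u-f'_u$, we have
$\sum_u\|\eta_{u+1}-\eta_u\|^2\le4V$.

\step{2. Reduction to residual variances.}
Let $y_i=\E_ie_i=e_i+\eta_i$. Equation \eqref{eq:errors} and $\E_i\eta_i=0$ give
\[
\|y_i\|\le\frac S{1+S}\cdot\frac1{n_i}\sum_{j\in N_i}
\big(\|y_j\|+\|\eta_i-\eta_j\|\big).
\]
Averaging over neighbours does not increase the Euclidean norm weighted by
degrees, and all degrees are $1$ or $2$. It follows that
\[
\sum_i\|y_i\|^2\le CV,\qquad\sum_u\|e_{u+1}-e_u\|^2\le CV .
\]
The terms of \eqref{eq:envelope} can be rewritten using
\begin{gather*}
\E[t_ie_i^2]=\E[t_i\eta_i^2]+\E[t_iy_i^2],\qquad
\E[(\tfrac14-t_i^2)e_i]=\E[(\tfrac14-t_i^2)y_i],\\
\E[t_ie_j]=\E[t_iy_i]+\E[t_i(e_j-e_i)].
\end{gather*}
Multiply \eqref{eq:envelope} by $\chi_i=\operatorname{sign}\beta_i$, sum over
$i$, and apply the Cauchy--Schwarz inequality. The result is
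\begin{equation}\label{eq:line}
c\Delta n\le\sum_i\chi_i\E[t_i\eta_i^2]+CV+C\Delta\sqrt{nV}.
\end{equation}

\step{3. The cost of many incentives.}
The variable $t_i\zeta_i$ is $\mathcal R_{i-1}$-measurable, so
$\E[t_i\xi_{i-1}\zeta_i]=0$. If $u<u'<i$, then $t_if_{u'}$ is
$\mathcal R_u$-measurable, so $\E[t_if_uf_{u'}]=0$. Symmetrically,
$\E[t_if'_uf'_{u'}]=0$ if $i\le u<u'$. Therefore
\[
\sum_i\chi_i\E[t_i\eta_i^2]
=\sum_u\E\Big[f_u^2\sum_{i>u}\chi_it_i\Big]
+\sum_u\E\Big[(f'_u)^2\sum_{i\le u}\chi_it_i\Big].
\]
By \eqref{eq:hoeffding} and \eqref{eq:leaks}, this is at most
$4V\sqrt{n\log n}+C$. Together with \eqref{eq:line}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
Denote the centre by $o$. By symmetry we may assume that $b_o=\Delta$, so that
$\beta_o\ge c\Delta$.

\step{1. A deviation by the centre.}
Fix a leaf $j$. The centre draws $r$ from the density $1+2r$ on
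$[-\frac12,\frac12]$ and simulates a copy of $j$ with centred signal $r$. She
plays her equilibrium strategy with this copy and the other real leaves, and
takes the resulting action. Call this the main run. Towards the real $j$, she
sends the messages produced by an independent simulation of all players other
than $j$.

The main run has the equilibrium distribution reweighted by $1+2t_j$. The true
state equals the state of the main run, minus $r$, plus the real centred signal
of $j$. That signal is independent of the main run and has mean zero. The real
$j$ takes an action $\tilde a_j$ with its equilibrium distribution. Since
$\Lambda\le Cn$, $\Delta^2\le n$ and $\sigma_o\le S/(n-1)$, the term
$\sigma_o(a_o-\tilde a_j)^2$ has expectation at most $C$. With expectations taken
under the equilibrium distribution, her loss from the deviation is thus at most
\[
\E\Big[(1+2t_j)\big(L_o+2t_j(e_o-\beta_o)\big)\Big]+C .
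\]
This must be at least $\E L_o$, so
\[
\frac{\beta_o}6-C\le\E[t_jL_o]+\E\big[(t_j+2t_j^2)e_o\big].
\]
The left side is at least $c\Delta$ once $\Delta$ exceeds a large enough
constant.

\step{2. Summing over the leaves.}
Let $W=\sum_{j\ne o}t_j$. Since $\E e_o=0$ and $\sum_{j\ne o}(t_j+2t_j^2)$ has
variance at most $Cn$,
\[
c\Delta n\le\E[WL_o]+C\sqrt{n\Lambda}.
\]
By \eqref{eq:loss}, and \eqref{eq:hoeffding} with $Y=Q_o(e)$,
\[
\E[WL_o]\le C\Lambda\sqrt{n\log n}+C\Delta\sqrt{n\Lambda}+C .
\]
As $\Lambda\le CV$, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
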